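# Top-label calibration and the limits of sequential multiclass-to-binary reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiclass forecast is often read by users who first merge its $L$ labels into $K$ classes of their own. We ask which notions of calibration one forecaster can guarantee on all such coarsenings at once. The forecaster faces an arbitrary sequence of $T$ labels, and probabilities are taken over a random round and the forecaster's coins. The answer depends on whether the test functions of the notion are gradient fields. If they are, as for confidence, class-wise and top-$k$-confidence calibration, one efficient forecaster has error $O((K/T)^{1/3})$ for every $L$. The exponent $1/3$ is optimal when $L\ge T^3$. If any piecewise Lipschitz test with nonzero curl is required in addition to binary calibration of every set of labels, the optimal error for $L\ge T^3$ becomes $\Theta(1/\log T)$. Top-label calibration with fixed $K\ge3$ is of this second kind. Assuming that sparse learning parity with noise is hard, no polynomial-time forecaster attains error $\mathrm{poly}(L)\,T^{-\gamma}$, with $\gamma>0$, for any notion of the second kind. For top-label calibration, an exponential-time forecaster does.

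## 1 Introduction

A probabilistic forecast usually has many readers. Suppose a hospital publishes a distribution over thousands of diagnoses for its next patient. One reader only wants the probability of an infection. Another sorts the diagnoses into mild, serious and urgent, and looks at the most likely group. Each reader adds up the published probabilities in their own way, and each hopes that the resulting numbers are calibrated. The hospital does not know which groupings will be used.

Canonical calibration, which conditions on the entire forecast vector, would satisfy every reader, but it is too expensive when there are many labels. Gupta and Ramdas (2022) organized the cheaper alternatives as *multiclass-to-binary* (M2B) notions, each of which checks a collection of binary claims. They also argued that confidence calibration (Guo et al., 2017) should give way to *top-label calibration*, which conditions on the predicted class as well as its probability. For a single reader, this change only multiplies the number of binary problems by the number of classes. We show that for a sequential forecaster serving all readers, it changes the problem completely.

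The setting is as follows. A sequence $y_1,\dots,y_T\in[L]$ is fixed arbitrarily. In round $t$, a randomized forecaster that knows $L$, $T$ and $y_1,\dots,y_{t-1}$ outputs $\mathbf h_t\in\Delta^{L-1}$. A *coarsening* is any map $\pi:[L]\to[K]$, where $K\ge2$. It turns the label into $\pi(y_t)$ and the forecast into $\pi\mathbf h_t=\sum_l h_{t,l}\mathbf e_{\pi(l)}$. We apply the usual definitions of expected calibration error (ECE) to the law of $(\pi\mathbf h_t,\pi(y_t))$ at a uniformly random round. We work with sequences because, for i.i.d. data, the constant forecast equal to the label marginal is already calibrated in every sense.

Existing general tools pay an exponential price for this task. Sequential canonical calibration to error $\varepsilon$ takes $L^{\Theta(1/\varepsilon)}$ rounds when $L$ is large (see Peng, 2025; Fishelson and Mohri, 2026; Tang, 2027, and references therein). The method of Noarov et al. (2023) needs few rounds, but it would have to enumerate the coarsenings. Roth and Shi (2024) meet the same obstacle when serving all downstream decision makers, and they ask for efficient algorithms. Gopalan et al. (2024) show that *auditing* related notions is computationally hard. That leaves the forecasting problem open, since a forecaster can be calibrated by construction without ever auditing itself.

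In Section 2, we view a notion of calibration as a family of vector fields on the simplex. Of the five M2B notions tabulated by Gupta and Ramdas, the three that do not condition on a predicted label consist of gradient fields. The other two do not when $K\ge3$.

In Section 3, we give one efficient forecaster that passes every bounded gradient test on every coarsening with error $O((K/T)^{1/3})$. We prove a matching lower bound for $L\ge T^3$.

In Section 4, we add a single piecewise Lipschitz test with nonzero curl to the binary calibration of all sets of labels. The optimal error for $L\ge T^3$ then becomes $\Theta(1/\log T)$. Under a standard hardness assumption, efficient forecasters cannot recover a polynomial rate even when $T$ is an arbitrarily large power of $L$. All proofs are in Appendix A.

## 2 Separating confidence calibration from top-label calibration

### 2.1 M2B notions as families of tests

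We write $\mathbf h(S)=\sum_{l\in S}h_l$. The symbol $\mathbb E$ averages over a uniform $t\in[T]$ and the forecaster's coins. Following the weighted calibration framework of Gopalan et al. (2022), a *test* on $K$ classes is a Borel map $\phi:\Delta^{K-1}\to[-1,1]^K$. Its bias on a coarsening is

$$\mathrm{bias}(\phi,\pi):=\big|\mathbb E\,\langle\phi(\pi\mathbf h_t),\ \mathbf e_{\pi(y_t)}-\pi\mathbf h_t\rangle\big|.$$

Each ECE is the supremum of the bias over a family of tests, shown in Table 1. There, $w$ and $w_i$ range over Borel maps into $[-1,1]$. The class with the $j$-th largest probability is $c^{(j)}=c^{(j)}(\mathbf x)$, ties are broken by a fixed rule, and $c=c^{(1)}$. The class-wise family gives the *sum* of the $K$ per-class ECEs.

| Calibration notion | Tests $\phi(\mathbf x)$ | Optimal worst-case ECE |
|---|---|---|
| Confidence | $w(x_c)\,\mathbf e_c$ | $\Theta(T^{-1/3})$ |
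| Class-wise | $\sum_i w_i(x_i)\,\mathbf e_i$ | $\Theta(T^{-1/3})$ |
| Top-$k$-confidence | $w(x_{c^{(j)}})\,\mathbf e_{c^{(j)}}$, $j\le k$ | $\Theta(T^{-1/3})$ |
| Top-label | $w_c(x_c)\,\mathbf e_c$ | $\Theta(1/\log T)$ |
| Top-$k$-label | $w_{c^{(j)}}(x_{c^{(j)}})\,\mathbf e_{c^{(j)}}$, $j\le k$ | $\Theta(1/\log T)$ |

*Table 1: M2B notions enforced on all coarsenings, for fixed $K\ge3$ and $L\ge T^3$ (Corollary 1).*

The most basic reduction asks whether the label lies in a set $S\subseteq[L]$. Its error is

$$\mathrm{ECE}(S):=\sup_w\big|\mathbb E\,w(\mathbf h_t(S))\,(\mathbb 1\{y_t\in S\}-\mathbf h_t(S))\big|.$$

**Definition 1 (Error on all coarsenings).** Let $\mathcal F$ be a family of tests on $K$ classes. A forecaster has $\mathrm{err}(\mathcal F)\le\varepsilon$ if, for every label sequence,

- $\mathrm{ECE}(S)\le\varepsilon$ for all $S\subseteq[L]$, and
- $\mathrm{bias}(\phi,\pi)\le\varepsilon$ for all $\phi\in\mathcal F$ and all coarsenings $\pi$.

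We denote the infimum of $\mathrm{err}(\mathcal F)$ over forecasters by $R_{\mathcal F}(L,T)$.

For the class-wise and top-label families, the first requirement follows from the second by using coarsenings with two values.

### 2.2 Conservative tests and curl

Let $\mathbf v_i=\mathbf e_i-\mathbf e_K$, for $i<K$, be the coordinate directions of the simplex.

**Definition 2.** Let $\phi$ be a test.

(a) It is *conservative* if there is a function $F$ such that, for all $\mathbf x,\mathbf x'\in\Delta^{K-1}$,
$$F(\mathbf x')-F(\mathbf x)=\int_0^1\langle\phi(\mathbf x+s(\mathbf x'-\mathbf x)),\ \mathbf x'-\mathbf x\rangle\,ds.$$

(b) It *has curl* if, for some $i,j<K$, the distribution $\partial_{\mathbf v_i}\langle\phi,\mathbf v_j\rangle-\partial_{\mathbf v_j}\langle\phi,\mathbf v_i\rangle$ is nonzero on the interior of the simplex.

(c) It is *piecewise Lipschitz* if finitely many hyperplanes cut the interior of the simplex into open cells on each of which it is Lipschitz.

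**Proposition 1.**

*(a) Confidence, class-wise and top-$k$-confidence tests are conservative. So is $w(\langle\mathbf u(\mathbf x),\mathbf x\rangle)\,\mathbf u(\mathbf x)$ whenever $\mathbf u(\mathbf x)$ maximizes $\langle\mathbf u,\mathbf x\rangle$ over a finite set of utility vectors in $[0,1]^K$.*

*(b) For $K\ge3$, the top-label test $\phi^\star(\mathbf x)=\mathbb 1\{c(\mathbf x)=1\}\,\mathbf e_1$ is piecewise Lipschitz and has curl.*

*(c) Every piecewise Lipschitz test either has curl or agrees almost everywhere with a conservative test.*

The last family in (a) checks that the utility anticipated by a decision maker is a calibrated estimate of the utility received. Hegazy et al. (2025) study this requirement for i.i.d. data. The following example shows what conservative tests miss.

**Example 1.** Let $K=3$, and let a forecast chase the current label $Y$ according to $\dot{\mathbf x}=\mathbf e_Y-\mathbf x$. With $Y=1,2,3$ in turn, it can travel around the triangle

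$$\tfrac14(1,2,1)\ \to\ \tfrac17(4,2,1)\ \to\ \tfrac1{13}(4,8,1)\ \to\ \tfrac14(1,2,1)$$

in time $\log4$. Observe $(\mathbf x,Y)$ at a uniformly random time. The mean of $\langle\phi(\mathbf x),\mathbf e_Y-\mathbf x\rangle$ is the integral of $\phi$ around the triangle, divided by $\log 4$. The forecast is therefore perfectly confidence calibrated and class-wise calibrated. However, class 1 becomes the top-label at $x_1=2/5$ and stops being the top-label at $x_1=4/9$. The integral of $\phi^\star$ is $2/45$, so the forecast is not top-label calibrated. ∎

**Remark 1 (Earlier uses of gradients and curl).** Mannor et al. (2007) showed that a moving average is weakly calibrated for binary outcomes. In regret minimization, Ahunbay (2024) and Soleymani et al. (2026) showed that gradient descent controls deviations given by gradient fields. The latter also show that curl forces linear regret on gradient descent. Our lower bounds concern all forecasters, or all efficient ones.

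## 3 Achieving every conservative notion with one forecaster

Example 1 suggests chasing the labels. A real forecaster is one step behind, and the tests may be discontinuous, so some noise is needed. Dirichlet noise is well suited to this because it remains Dirichlet under every coarsening.

> **Algorithm 1: Bootstrap from a bag of recent labels**
>
> **Hyperparameter:** bag size $m\in\mathbb N$. Initially the bag holds $m$ copies of label 1.
>
> **For** $t=1,\dots,T$:
> 1. Cut $[0,1]$ at $m-1$ independent uniform points, and assign the $m$ lengths to the $m$ items in the bag.
> 2. Output $\mathbf h_t$, where $h_{t,l}$ is the total length assigned to copies of $l$.
> 3. Add $y_t$ to the bag. Then delete one of the $m+1$ items, chosen uniformly.

Steps 1 and 2 are the Bayesian bootstrap of Rubin (1981). Dewasurendra (2026) uses Dirichlet forecasts to bound external regret for all bounded proper losses, a goal introduced by Kleinberg et al. (2023). Calibration requires a two-sided guarantee conditional on the forecast, and the deletions in step 3 make this possible.

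**Theorem 1.**

*(a) For every $L,T,m,K$, every label sequence, every coarsening $\pi:[L]\to[K]$ and every conservative test $\phi$, Algorithm 1 satisfies*
$$\mathrm{bias}(\phi,\pi)\le\frac{2m}{T}+13\sqrt{\frac Km}.$$
*With $m=\lceil K^{1/3}T^{2/3}\rceil$, it has $\mathrm{err}(\mathcal F)\le17(K/T)^{1/3}$ for the family $\mathcal F$ of all conservative tests.*

*(b) Suppose that $T$ exceeds an absolute constant, $2\le K\le T$ and $L\ge T^3$. Then $R_{\mathcal F}(L,T)\ge\frac1{20}(K/T)^{1/3}$, already for the class-wise family.*

The upper bound does not involve $L$, and the algorithm never looks at a test or a coarsening. In particular, $O(\varepsilon^{-3})$ rounds suffice for one probability vector to have unbinned ECE at most $\varepsilon$ on all $2^L$ binary questions.

For a single binary question, the classical rate $T^{-1/3}$ of Foster and Vohra (1998) can be improved by a power of $T$ (Dagan et al., 2025). Part (b) with $K=2$ shows that no such improvement is possible for all binary questions together, uniformly in $L$.

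**Remark 2 (Using a base model).** Suppose a base model sorts the rounds into $B$ groups, and we keep one bag per group. Summing part (a) over the groups gives bias at most $2Bm/T+13\sqrt{K/m}$, even if each group has its own conservative test. For example, take $B=K=L$, and let group $g$ contain the rounds in which a base classifier predicts $g$. The test $\mathbf e_{c(\mathbf x)}-\mathbf e_g$ is conservative and has nonnegative inner product with $\mathbf x$. So the accuracy of the new top-label is at least that of the base classifier, minus the bound above.

## 4 Lower bounds for notions with curl

### 4.1 The optimal rate with many labels

**Theorem 2.** *Fix $K$ and a family $\mathcal F$ that contains a piecewise Lipschitz test with curl. There are constants $c_1,c_2>0$ such that, for all large $T$ and all $L\ge T^3$,*
$$\frac{c_1}{\log T}\le R_{\mathcal F}(L,T)\le\frac{c_2}{\log T}.$$

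The upper bound uses the harmonic-weights forecaster of Fishelson and Mohri (2026), which commutes with coarsening. Our contribution is the lower bound. Lower bounds of this order are known for tests that see an entire high-dimensional forecast (Tang, 2027). Here each test sees only $K$ probabilities, and any one test with curl suffices.

**Corollary 1.** *Fix $K\ge3$ and $k\le K$, and let $L\ge T^3$. For each notion in Table 1, the smallest ECE that a forecaster can guarantee on all label sequences and all coarsenings has the order shown there, as $T\to\infty$.*

Thus a guarantee of error $\varepsilon$ that holds for every $L$ takes $\Theta(\varepsilon^{-3})$ rounds for confidence calibration, and $e^{\Theta(1/\varepsilon)}$ rounds for top-label calibration.

### 4.2 A computational barrier with many rounds

When $T$ is much larger than $L$, the statistical obstacle disappears. The next proposition follows from a standard minimax argument (compare Noarov et al., 2023).

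**Proposition 2.** *For fixed $K$ and the top-label family, $R_{\mathcal F}(L,T)=O((L/T)^{1/3})$.*

The forecaster behind it takes exponential time. We call a forecaster *efficient* if it runs in time polynomial in $L$, $T$ and the number of bits of precision requested. Algorithm 1 is efficient.

Our hardness assumption concerns noisy parities. For $s=(s_1,\dots,s_q)\in(\{\pm1\}^d)^q$ and $\tau\in[d]^q$, put $\chi_s(\tau)=\prod_{a=1}^q s_a(\tau_a)$. A *sample* is a pair $(\tau,\xi)$, with $\tau$ uniform in $[d]^q$ and $\xi\in\{\pm1\}$. In a *null* sample, $\xi$ is an independent uniform sign. In a sample *planted at $s$*, we have $\xi=\chi_s(\tau)$ with probability $3/4$, independently of $\tau$.

**Assumption 1 (Sparse learning parity with noise).** For every $A$ there are arbitrarily large constants $q$ with the following property. No family of randomized circuits of size $\mathrm{poly}(d)$ distinguishes, with advantage $1/2$ for infinitely many $d$, between $d^A$ independent null samples and $d^A$ independent samples planted at one uniformly random $s$.

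This is the $q$-partite form of an assumption going back to Feige (2002) and Alekhnovich (2003). It follows from the usual form by discarding the equations that do not have one variable in each part. Known polynomial-time attacks need about $d^{q/2}$ samples.

**Theorem 3.** *Suppose that Assumption 1 holds. Fix $K$ and a family $\mathcal F$ that contains a piecewise Lipschitz test with curl. For every efficient forecaster and all constants $A,\gamma>0$, there are infinitely many pairs $(L,T)$ with $T\ge L^A$ at which $\mathrm{err}(\mathcal F)>T^{-\gamma}$. In particular, no efficient forecaster has $\mathrm{err}(\mathcal F)\le\mathrm{poly}(L)\,T^{-\gamma}$.*

The theorem applies to top-label calibration on three-class coarsenings, where Proposition 2 shows that the obstacle is purely computational. It also applies to the linear test $(-x_2,x_1,0)$. That test only asks that the soft confusion matrix $\mathbb E[\mathbf h_t\mathbf e_{y_t}^\top]$ be nearly symmetric. So $2^L$ binary calibration requirements can be met efficiently at a polynomial rate, but under Assumption 1, adding fewer than $L^2$ linear conditions makes this impossible.

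The proof arranges the rounds as the leaves of a randomly labeled tree, a device used by Peng (2025). Suppose the forecast identifies the current node at some depth. An efficient forecaster cannot rule out a hidden parity linking nodes to their children. Binary calibration then forces it to put its mass on children that it has already seen. Symmetry of the confusion matrix prevents it from lagging behind, so it must identify the current child. By induction it identifies the current leaf before that leaf is revealed, which is impossible.

## 5 Conclusion

We have classified piecewise Lipschitz tests, up to null sets, by the cost of enforcing them sequentially on all coarsenings alongside binary calibration. Conservative tests can all be enforced together, efficiently, at the optimal dimension-free rate $T^{-1/3}$. Any test with curl changes that rate to $1/\log T$ and, under Assumption 1, rules out efficient polynomial rates. Conditioning on the predicted label moves a notion from the first class to the second once $K\ge3$.

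These results have limits. Our ECEs are those of the law of a randomized forecast. We do not bound the unbinned ECE of the $T$ realized forecasts, which are typically all distinct. The lower bounds use nonstationary sequences and unknown coarsenings, so they are consistent with the i.i.d. guarantees of Gupta and Ramdas for one fixed set of classes. We also do not determine the optimal rate for conservative tests when $L$ is fixed and $T\to\infty$.

# Appendix

## A Proofs

The subsections follow the order of the results. We often drop the index $t$. In the lower bounds the labels are random, and $\mathbb E$ averages over them as well.

Hölder's inequality gives $E|Z|\ge(EZ^2)^{3/2}/(EZ^4)^{1/2}$. We use two consequences. For a uniformly random set $S\subseteq[L]$, and for $n\ge K\ge2$,

$$E_S|\mathbf h(S)-\tfrac12|\ge\frac{\|\mathbf h\|_2}{2\sqrt3},\qquad E\big|\mathrm{Bin}(n,1/K)-n/K\big|\ge\sqrt{\frac n{10K}}.\tag{1}$$

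In the first case $EZ^4\le3(EZ^2)^2$. In the second, the variance satisfies $\sigma^2\ge n/(2K)\ge1/2$, so $EZ^4\le3\sigma^4+\sigma^2\le5\sigma^4$.

### A.1 Proof of Proposition 1

(a) Each test is a sum of fields $w(V(\mathbf x))\mathbf u(\mathbf x)$, where $V(\mathbf x)=\langle\mathbf u(\mathbf x),\mathbf x\rangle$ is an order statistic of finitely many linear forms. Cut the segment from $\mathbf x$ to $\mathbf x'$ at the points where two forms cross. Forms that are tied inside a piece agree on all of it. So on each piece, $V$ is affine with slope $\langle\mathbf u,\mathbf x'-\mathbf x\rangle$, however ties are broken. A change of variables shows that $F(\mathbf x)=\int_0^{V(\mathbf x)}w$ satisfies Definition 2(a).

(b) The test is constant on the cells cut out by the hyperplanes $x_i=x_j$. Since $K\ge3$, we have $\langle\phi^\star,\mathbf v_2\rangle=0$ and $\langle\phi^\star,\mathbf v_1\rangle=\mathbb 1\{c=1\}$. Take an interior point where $x_1=x_2$ exceeds all other coordinates. Near it, $\mathbb 1\{c=1\}$ equals $\mathbb 1\{x_1>x_2\}$ almost everywhere, and the derivative of this function along $\mathbf v_2$ is a nonzero measure.

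(c) Suppose there is no curl. By the Poincaré lemma, the bounded field $(\langle\phi,\mathbf v_i\rangle)_{i<K}$ is almost everywhere the gradient of a Lipschitz function $F$, which extends to the closed simplex. On each closed cell, $F$ is $C^1$, and its gradient is given by the continuous extension of $\phi$ from that cell. On cell boundaries, redefine $\phi$ as the extension from the first adjacent cell in a fixed order.

Now cut any segment at its crossings with the hyperplanes. Each open piece lies in every closed cell that it meets. Hence the redefined test gives the derivative of $F$ along the piece. ∎

### A.2 Proof of Theorem 1(a)

For a nonzero vector $\alpha$ of $K$ nonnegative integers, let $E_\alpha$ denote expectation over $\mathbf x\sim\mathrm{Dirichlet}(\alpha)$. Coordinates with $\alpha_i=0$ are zero. Let $F$ be the potential of $\phi$, and put

$$G(\alpha)=E_\alpha F(\mathbf x),\qquad\rho(\mathbf x,i)=\langle\phi(\mathbf x),\mathbf e_i-\mathbf x\rangle.$$

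Then $|\rho|\le2$, and any two values of $G$ differ by at most 2. The following identity is a form of the classical recurrence for simplex splines (Micchelli, 1980).

**Lemma 1.** *If $\sum_i\alpha_i=m$, then $m\,(G(\alpha+\mathbf e_i)-G(\alpha))=E_{\alpha+\mathbf e_i}\,\rho(\mathbf x,i)$.*

*Proof.* Draw $\mathbf x\sim\mathrm{Dirichlet}(\alpha)$ and put $\mathbf x_s=(1-s)\mathbf x+s\mathbf e_i$. Let $U$ be independent of $\mathbf x$, with density $m(1-s)^{m-1}$ on $[0,1]$. Then $\mathbf x_U\sim\mathrm{Dirichlet}(\alpha+\mathbf e_i)$. Since $\mathbf e_i-\mathbf x=(\mathbf e_i-\mathbf x_s)/(1-s)$, Definition 2(a) gives

$$F(\mathbf x_U)-F(\mathbf x)=\int_0^U\frac{\rho(\mathbf x_s,i)}{1-s}\,ds.$$

We have $P(U>s)=(1-s)^m$. So the right side has expectation $\int_0^1(1-s)^{m-1}E\rho(\mathbf x_s,i)\,ds=E\rho(\mathbf x_U,i)/m$. ∎

Let $\alpha_t$ count the coarsened labels in the bag at the start of round $t$. Given $\alpha_t$, we have $\pi\mathbf h_t\sim\mathrm{Dirichlet}(\alpha_t)$. Write $i_t=\pi(y_t)$ and $\beta_t=\alpha_t+\mathbf e_{i_t}$. Then $\alpha_{t+1}=\beta_t-\mathbf e_{z_t}$, where $z_t$ has conditional law $\beta_t/(m+1)$.

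*A forecaster that looks one step ahead.* Applying Lemma 1 to $\alpha_t$ and to $\alpha_{t+1}$ gives

$$m\,(G(\alpha_{t+1})-G(\alpha_t))=E_{\beta_t}\rho(\mathbf x,i_t)-E_{\beta_t}\rho(\mathbf x,z_t).$$

The average of the last term over $z_t$ is $E_{\beta_t}\langle\phi(\mathbf x),E_{\beta_t}\mathbf x-\mathbf x\rangle$. Its absolute value is at most $\sum_i\sqrt{\mathrm{Var}(x_i)}\le\sqrt{K/m}$. Summing over $t$,

$$\Big|\sum_tE\big[E_{\beta_t}\rho(\mathbf x,i_t)\big]\Big|\le2m+T\sqrt{K/m}.\tag{2}$$

*The cost of not looking ahead.* If $\alpha_i\ge1$, the density of $\mathrm{Dirichlet}(\alpha+\mathbf e_i)$ relative to $\mathrm{Dirichlet}(\alpha)$ is $mx_i/\alpha_i$. This has mean 1 and variance at most $1/\alpha_i$. Together with the trivial bound for $\alpha_i=0$, we get

$$|E_{\alpha+\mathbf e_i}\rho(\mathbf x,i)-E_\alpha\rho(\mathbf x,i)|\le4(\alpha_i+1)^{-1/2}.\tag{3}$$

Consider $Q(\alpha)=\sum_i\sum_{j=1}^{\alpha_i}j^{-1/2}$, which lies in $[0,2\sqrt{Km}]$ when $\sum_i\alpha_i=m$. The insertion in round $t$ raises $Q$ by $(\alpha_{t,i_t}+1)^{-1/2}$. The deletion lowers it, in conditional expectation, by $\sum_i\sqrt{\beta_{t,i}}/(m+1)\le\sqrt{K/m}$. Therefore

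$$\sum_tE(\alpha_{t,i_t}+1)^{-1/2}\le2\sqrt{Km}+T\sqrt{K/m}.\tag{4}$$

By (2)–(4), $T\cdot\mathrm{bias}(\phi,\pi)\le2m+8\sqrt{Km}+5T\sqrt{K/m}$. If $m\le T$, then $\sqrt{Km}\le T\sqrt{K/m}$ and the stated bound follows. If $m>T$, that bound is trivial.

Finally, $\mathrm{ECE}(S)$ is a supremum over conservative tests on two classes. Substituting the stated $m$ gives the bound on $\mathrm{err}(\mathcal F)$. ∎

### A.3 Proof of Theorem 1(b)

We show that a calibrated forecast must rest on few recent labels, and that it then fluctuates too much on a random coarsening.

Suppose $\mathrm{err}(\mathcal F)\le\varepsilon:=\frac1{20}(K/T)^{1/3}$. Identify $T^3$ of the labels with $[T]\times[T^2]$. Let $y_t=(t,\nu_t)$, with independent uniform $\nu_t$, and let $a_s=\mathbf h_t(\{y_s\})$. For $s\ge t$, the variable $\nu_s$ is independent of $\mathbf h_t$. Hence $\mathbb E\sum_{s\ge t}a_s\le T^{-2}$.

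For the sets $S_j=\{y_s:s>j\}$, the weight $w\equiv1$ gives

$$|\mathbb E[\mathbb 1\{y_t\in S_j\}-\mathbf h_t(S_j)]|\le\varepsilon.\tag{5}$$

Taking $j=0$ shows that $\mathbb E\sum_{s<t}a_s\ge1-\varepsilon-T^{-2}$. Summing over $j=0,\dots,T-1$ shows that $\mathbb E[t-\sum_s s\,a_s]\le\varepsilon T$, and hence

$$\mathbb E\sum_{s<t}(t-s)a_s\le\varepsilon T+1.$$

Put $n=\lceil K^{1/3}T^{2/3}\rceil\ge K$. Let $W_t$ consist of the last $n$ labels before round $t$, padded to size $n$ if necessary. By Markov's inequality, for large $T$,

$$\mathbb E\,\mathbf h_t(W_t)\ge1-\varepsilon-T^{-2}-(\varepsilon T+1)/n\ge0.8.$$

Now let $\pi$ be an independent, uniformly random coarsening, and let $\mathbf u=(1/K,\dots,1/K)$. Given $\pi$, $t$ and $\mathbf h_t$, the law of $\pi(y_t)$ is the empirical distribution of $\pi$ on $T^2$ labels. Its expected $\ell_1$ distance from $\mathbf u$ is at most $\sqrt K/T$. The class-wise test $\phi_i(\mathbf x)=\mathrm{sign}(x_i-1/K)$, with any signs at ties, therefore gives

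$$\mathbb E\|\pi\mathbf h_t-\mathbf u\|_1\le\varepsilon+\sqrt K/T.\tag{6}$$

For fixed $\mathbf h$, the vector $\pi\mathbf h-\mathbf u=\sum_lh_l(\mathbf e_{\pi(l)}-\mathbf u)$ is a weighted sum of i.i.d. centered vectors. By Jensen's inequality, its expected norm does not increase if we drop the labels outside $W_t$ and then average the weights over permutations of $W_t$. By (1),

$$E_\pi\|\pi\mathbf h-\mathbf u\|_1\ge\mathbf h(W_t)\,\frac Kn\,E|\mathrm{Bin}(n,1/K)-n/K|\ge\mathbf h(W_t)\sqrt{\frac K{10n}}.$$

Since $n\le2K^{1/3}T^{2/3}$, the left side of (6) is at least $0.17(K/T)^{1/3}$. The right side is at most $(0.05+T^{-1/2})(K/T)^{1/3}$. This is a contradiction for large $T$. ∎

### A.4 A smoothing lemma

In the proofs of Theorems 2 and 3, the labels are drawn independently as $y_t\sim\mathbf p_t$. For fixed $\mathbf p_1,\dots,\mathbf p_T$, the forecast $\mathbf h_t$ is independent of $y_t$. So for any fixed test or weight, the guarantees of Definition 1 hold with $\mathbf p_t$ in place of $\mathbf e_{y_t}$.

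The next lemma replaces a discontinuous test by a smooth planar one. For $\Gamma:[L]\to\mathbb R^2$, write $\Gamma\mathbf h=\sum_lh_l\Gamma(l)$.

**Lemma 2.** *Let $\phi$ be a piecewise Lipschitz test with curl. There are constants $\omega_0,C>0$ and a smooth field $\Phi$ on a neighborhood of the disc $\{|x|\le\omega_0\}\subset\mathbb R^2$, all depending only on $\phi$, such that*
$$\lambda:=\partial_1\Phi_2(0)-\partial_2\Phi_1(0)>0$$
*and the following holds. If $\mathrm{err}(\{\phi\})\le\varepsilon$ and $\|\mathbf p_t\|_2\le\varepsilon$ for all $t$, then every map $\Gamma$ into the disc satisfies*
$$|\mathbb E\langle\Phi(\Gamma\mathbf h),\ \Gamma\mathbf p-\Gamma\mathbf h\rangle|\le C\varepsilon.$$

*Proof.* The weight $\mathrm{sign}(\mathbf h(S)-\frac12)$ gives $\mathbb E|\mathbf h(S)-\frac12|\le\varepsilon+\mathbb E|\mathbf p(S)-\frac12|$. Averaging over a uniform $S$ and using (1), we obtain

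$$\mathbb E\|\mathbf h\|_2\le6\varepsilon.\tag{7}$$

Take $i,j$ as in Definition 2(b). Take a smooth $\psi$, compactly supported in the interior of the simplex, on which the distribution in that definition is nonzero. Put $Vx=x_1\mathbf v_i+x_2\mathbf v_j$ and

$$\Phi(x)=\int\psi(\theta)\,V^\top\phi(\theta+Vx)\,d\theta=\int\psi(\theta-Vx)\,V^\top\phi(\theta)\,d\theta.$$

Choose $\omega_0$ so that $\theta+Vx$ is interior whenever $\theta\in\operatorname{supp}\psi$ and $|x|\le2\omega_0$. Then $\Phi$ is smooth and $\lambda\ne0$. Changing the sign of $\psi$ if necessary makes $\lambda>0$.

For $\theta\in\operatorname{supp}\psi$, draw the values $\pi(l)$ independently from the distributions $\theta+V\Gamma(l)$. For fixed $\mathbf h$, the vector $\pi\mathbf h$ has mean $\mathbf z=\theta+V\Gamma\mathbf h$, and $E_\pi\|\pi\mathbf h-\mathbf z\|_2^2\le\|\mathbf h\|_2^2$. Let $\delta(\mathbf z)$ be the distance from $\mathbf z$ to the union of the hyperplanes of Definition 2(c) and those bounding the simplex. If $\|\pi\mathbf h-\mathbf z\|_2<\delta(\mathbf z)$, the two points lie in the same cell. By Chebyshev's inequality,

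$$E_\pi\|\phi(\pi\mathbf h)-\phi(\mathbf z)\|_\infty\le O(\|\mathbf h\|_2)+2\min\{1,\ \|\mathbf h\|_2^2/\delta(\mathbf z)^2\}.$$

Since $\int_{\mathbb R}\min\{1,a^2/s^2\}\,ds=4a$, the integral of the right side against $|\psi(\theta)|\,d\theta$ is $O(\|\mathbf h\|_2)$. Also, $E_\pi[\pi\mathbf p-\pi\mathbf h]=V(\Gamma\mathbf p-\Gamma\mathbf h)$. Hence

$$\int\psi(\theta)\,E_\pi\langle\phi(\pi\mathbf h),\pi\mathbf p-\pi\mathbf h\rangle\,d\theta=\langle\Phi(\Gamma\mathbf h),\Gamma\mathbf p-\Gamma\mathbf h\rangle+O(\|\mathbf h\|_2).$$

Apply $\mathbb E$. The left side becomes at most $\varepsilon\int|\psi|$ in absolute value, and (7) bounds the remainder. ∎

Below, $J$ denotes the Jacobian matrix of $\Phi$ at $0$, so that $\lambda=J_{21}-J_{12}$.

### A.5 Proof of Theorem 2

**Lower bound.** The forecast must rest on past labels, at one of about $\log_2 T$ time scales. At each scale we compare a clockwise and a counterclockwise placement of the labels in the plane.

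Let $\varepsilon=\max\{\mathrm{err}(\mathcal F),T^{-1/2}\}$. Identify $T^3$ of the labels with $[T]^3$. Draw independent uniform $\nu_s\in[T]$, and put $G_s=\{s\}\times\{\nu_s\}\times[T]$. Let $\mathbf p_t$ be uniform on $G_t$, so that $\|\mathbf p_t\|_2\le\varepsilon$. As in Section A.3, independence and calibration of the set $\bigcup_sG_s$ give

$$\mathbb E\sum_{s\ge t}\mathbf h_t(G_s)\le\frac1T,\qquad\mathbb E\sum_{s<t}\mathbf h_t(G_s)\ge1-\varepsilon-\frac1T.\tag{8}$$

Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. Let $\omega\le\omega_0$ be a small constant. Fix a scale $j\in\{1,\dots,\lceil\log_2T\rceil\}$, and partition the rounds into dyadic intervals $I$ of length $2^j$, the last one possibly truncated. Give each interval an independent uniform point $\zeta_I$ of the unit circle. For $o\in\{\pm1\}$, define $\Gamma^o$ as follows:

- it equals $\omega\zeta_I$ on $G_s$ if $s$ is in the first half of $I$;
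- it equals $o\,\mathrm i\,\omega\zeta_I$ on $G_s$ if $s$ is in the second half of $I$;
- it equals $0$ on all other labels.

Fix $\nu$, $t$ and $\mathbf h=\mathbf h_t$, and consider the interval containing $t$. Let $\beta$ be the sum of $\mathbf h(G_s)$ over the half containing $t$, and let $\alpha$ be the sum over the other half. Put $\sigma=1$ if the other half is later, and $\sigma=-1$ if it is earlier. Then

$$\Gamma^o\mathbf p=\omega u,\qquad\Gamma^o\mathbf h=\omega(\beta u+\sigma o\,\alpha\,\mathrm iu+Z),$$

where $u$ is uniform on the circle and $Z$ collects the other intervals. The variable $Z$ is centered and independent of $u$, and $|Z|\le1-\alpha-\beta$. Its law does not depend on $o$, because $\zeta_I(a+\mathrm ia')$ and $\zeta_I(a-\mathrm ia')$ have the same law for real $a,a'$.

For $|a|\le\alpha$, put $X_a=\beta u+a\,\mathrm iu+Z$ and

$$f(a)=E_{u,Z}\langle\Phi(\omega X_a),\ \omega(u-X_a)\rangle.$$

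The average of $\langle\Phi(\Gamma^o\mathbf h),\Gamma^o\mathbf p-\Gamma^o\mathbf h\rangle$ over the $\zeta_I$ is $f(\sigma o\alpha)$. Lemma 2 holds for each value of $\nu$ and $\zeta$, so

$$\mathbb E[f(\sigma\alpha)-f(-\sigma\alpha)]\le2C\varepsilon.\tag{9}$$

Differentiate $f$, expand $\Phi$ and its Jacobian at $0$, and use $Eu=0$. This gives

$$f'(a)=\omega^2E\big[\langle J\,\mathrm iu,\ u-X_a\rangle-\langle JX_a,\ \mathrm iu\rangle\big]+O(\omega^3),$$

with a constant that depends only on $\Phi$. We have

$$E\langle Ju,\mathrm iu\rangle=\lambda/2,\qquad E\langle J\,\mathrm iu,u\rangle=-\lambda/2,\qquad E\langle J\,\mathrm iu,\mathrm iu\rangle=\operatorname{tr}(J)/2.$$

The terms involving $Z$ vanish. Hence $f'(a)=-\omega^2(\lambda/2+a\operatorname{tr}J)+O(\omega^3)$, and

$$f(\sigma\alpha)-f(-\sigma\alpha)=-\sigma\alpha\,\omega^2(\lambda+O(\omega)).$$

Fix $\omega$ so that the $O(\omega)$ term is at most $\lambda/2$ in absolute value. Each $s\ne t$ lies in the "other half" for exactly one scale $j$. Summing (9) over the scales and using (8), we get

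$$2C\varepsilon\lceil\log_2T\rceil\ \ge\ \omega^2\lambda\Big(\tfrac12\big(1-\varepsilon-\tfrac1T\big)-\tfrac3{2T}\Big).$$

So $\varepsilon\ge c_1/\log T$. For large $T$ this exceeds $T^{-1/2}$, and it is therefore a bound on $\mathrm{err}(\mathcal F)$.

**Upper bound.** We include a version of the argument of Fishelson and Mohri (2026). Let $n=\lceil\sqrt T\rceil$, $Z_n=\sum_{i\le n}1/i$ and $a_i=1/(iZ_n)$ for $i\in[n]$. Set $y_s=1$ for $s\le0$, and put $\mathbf u_s=\sum_ia_i\mathbf e_{y_{s-i}}$. In round $t$, output $\mathbf u_{t-i}$ with probability $a_i$.

Fix any test $\phi$ and coarsening $\pi$. Let $\mathbf z_s=\mathbf e_{\pi(y_s)}$ for $-2n\le s\le T$, and let $\mathbf z_s=0$ otherwise. Group the terms of the bias by $s=t-i$. For $0\le s\le T-n$ every $i\in[n]$ occurs, and at most $2n$ other values of $s$ occur. Thus

$$T\cdot\mathrm{bias}(\phi,\pi)\le4n+\sqrt K\sum_{s=0}^{T-n}\Big\|\sum_ia_i(\mathbf z_{s+i}-\mathbf z_{s-i})\Big\|_2.$$

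The classical bound $|\sum_{i\le n}\sin(i\theta)/i|\le2$ shows that this convolution has norm at most $4/Z_n$ on $\ell_2(\mathbb Z)$. Also $\sum_s\|\mathbf z_s\|_2^2\le4T$. By Cauchy–Schwarz, the bias is at most $4n/T+8\sqrt K/Z_n=O(1/\log T)$. The case $K=2$ covers $\mathrm{ECE}(S)$. ∎

### A.6 Proof of Corollary 1

The upper bounds follow from Proposition 1 and Theorems 1(a) and 2. The class-wise and top-label families already control $\mathrm{ECE}(S)$, so their lower bounds follow from Theorems 1(b) and 2. Each top-$k$ family contains the corresponding top-1 family. It remains to treat confidence calibration on its own.

Suppose that the confidence ECE is at most $\varepsilon$ on all coarsenings with values in $\{1,2\}$. Use the instance of Section A.3 with two classes. The weight $w\equiv1$ gives, for every $S$,

$$|\mathbb E\,\mathrm{sign}(\mathbf h(S)-\tfrac12)\,(\mathbb 1\{y_t\in S\}-\mathbf h(S))|\le\varepsilon.$$

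This yields (6) with $2\varepsilon$ in place of $\varepsilon$. By (1), $\mathbb E\|\mathbf h\|_2=O(\varepsilon+1/T)$.

Given a set $S$, form $S'$ by keeping each element independently with probability $1/4$. By Chebyshev's inequality, $P_{S'}(\mathbf h(S')\ge\frac12)\le3\|\mathbf h\|_2^2$. Applying the displayed bound to $S'$ gives

$$\tfrac14\big|\mathbb E[\mathbb 1\{y_t\in S\}-\mathbf h(S)]\big|\le\varepsilon+6\,\mathbb E\|\mathbf h\|_2^2=O(\varepsilon+1/T).$$

Thus (5) and (6) both hold with error $O(\varepsilon+1/T)$. They are the only guarantees used in Section A.3, so $\varepsilon=\Omega(T^{-1/3})$. ∎

### A.7 Proof of Proposition 2

We may assume $L\le T$. Restrict forecasts to the grid whose coordinates are multiples of $1/n$. On this grid, the worst top-label ECE is a maximum over at most $K^L2^{K(n+1)}$ signed tests, each given by a coarsening and a choice of signs. Run exponential weights on these tests, with their expected one-round biases as gains.

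In a given round, let $\bar\phi$ be the weighted average of the tests, viewed as a map into $[-1,1]^L$. Every $\mathbf p\in\Delta^{L-1}$ is within $\ell_1$ distance $L/n$ of a grid point $\mathbf h$, and that point has $\langle\bar\phi(\mathbf h),\mathbf p-\mathbf h\rangle\le L/n$. By the minimax theorem, some distribution on the grid has expected gain at most $L/n$ for every label. Forecast from that distribution.

The regret bound for exponential weights gives error $L/n+O(\sqrt{(L\log K+Kn)/T})$. Take $n=\lceil L^{2/3}T^{1/3}\rceil$. ∎

### A.8 A consequence of the hardness assumption

The next lemma is the only place where Assumption 1 is used. It says that an efficient algorithm whose output is always nearly orthogonal to every parity cannot favor its own input.

**Lemma 3.** *Suppose that Assumption 1 holds. For every integer $A\ge1$ there is $q\ge2A+2$ with the following property. Let a family of randomized circuits of size $\mathrm{poly}(d)$ map $N\le d^A$ tuples $\tau^1,\dots,\tau^N\in[d]^q$ to an array $W\in\mathbb R^{[d]^q}$ with $\|W\|_1\le1$. Suppose that $|E\langle W,\chi_s\rangle|\le\varepsilon$ for every input and every $s$. Then for independent uniform input tuples and all large $d$,*
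$$\Big|E\sum_{i=1}^NW(\tau^i)\Big|\le8\varepsilon+5/d.$$

*Proof.* Take $q\ge2A+2$ for which Assumption 1 holds with $d^{5A+5}$ samples. Put $n=d^q$ and $\delta=d^{-2A-2}$.

Convert a sample $(\tau,\xi)$ into a tuple by keeping $\tau$ if $\xi=1$, and drawing a fresh uniform tuple otherwise. A null sample gives a uniform tuple. A sample planted at $s$ gives the law

$$Q_s(\tau)=\frac1n\Big(1+\frac{\chi_s(\tau)-\bar\chi_s}4\Big),\qquad\bar\chi_s=\frac1n\sum_\tau\chi_s(\tau).$$

Let $E_i$ denote expectation when $s$ is uniform, the first $i$ tuples are drawn from $Q_s$, and the rest are uniform. For $\tau\ne\tau'$ we have $E_s[\chi_s(\tau)\chi_s(\tau')]=0$. In particular, $E_s|\bar\chi_s|\le n^{-1/2}$.

*Step 1: two indistinguishability bounds.* The following hold for all large $d$, uniformly in $i$.

(i) If $Z\in[-1,1]$ is efficiently computable from the tuples, then $|E_iZ-E_0Z|\le\delta$.

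(ii) If $B$ is an efficiently computable $n\times n$ matrix with zero diagonal and operator norm at most 1, then $|E_i\,\chi_s^\top B\chi_s|\le\delta n$.

Suppose that one of these fails for infinitely many $d$, and hardwire an offending $i$ for each such $d$. We build a distinguisher. It splits its samples into $D=d/\delta^2$ batches of size $N$, which uses at most $d^{5A+5}$ samples. For batch $g$, it draws a uniform mask $s^g$ and multiplies each $\xi$ by $\chi_{s^g}(\tau)$. It converts the first $i$ samples of the batch into tuples and draws the remaining tuples uniformly.

In the planted case, the batches have independent uniform secrets $ss^g$, so they are independent copies of the experiment $E_i$. In the null case, they are independent and uniform, and they are independent of the masks.

For (i), average $Z$ over the batches and compare the result with a hardwired approximation of $E_0Z$. By Hoeffding's inequality, this distinguishes with advantage $1-o(1)$.

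For (ii), we may replace $B$ by its symmetric part. Form

$$\bar B=\frac1D\sum_g\operatorname{diag}(\chi_{s^g})\,B_g\operatorname{diag}(\chi_{s^g}).$$

In the planted case, $\chi_s^\top\bar B\chi_s/n$ is an average of $D$ i.i.d. variables in $[-1,1]$ whose mean exceeds $\delta$ in absolute value. So $\|\bar B\|\ge3\delta/4$ with probability $1-o(1)$.

In the null case, the summands are independent and have norm at most 1. They have mean zero because $B_g$ has zero diagonal. The matrix Hoeffding inequality (Tropp, 2012) states that the average of $D$ such symmetric $n\times n$ matrices has norm at least $u$ with probability at most $2ne^{-Du^2/8}$. So $\|\bar B\|\le\delta/4$ with probability $1-o(1)$.

Approximating $\|\bar B\|$ takes polynomial time and distinguishes the two cases. In both (i) and (ii), this contradicts Assumption 1.

*Step 2: matrices with bounded rows.* Let $M$ be efficiently computable, with zero diagonal and rows of $\ell_1$ norm at most 1. We claim that

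$$|E_i\,\chi_s^\top M\chi_s|\le3\sqrt\delta\,n.\tag{10}$$

Let $\mathbf m_\tau$ be the columns of $M$, and let $a_\tau=\|\mathbf m_\tau\|_1$, so that $\sum_\tau a_\tau\le n$. Call a column *heavy* if $a_\tau>1/\delta$. Write $M=M'+M''$, where $M''$ contains the heavy columns.

The operator norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum. So $\|M'\|\le\delta^{-1/2}$, and (ii) bounds the contribution of $M'$ by $\sqrt\delta\,n$.

For $M''$, put $\Pi=\sum_{\tau\text{ heavy}}\mathbf m_\tau\mathbf m_\tau^\top/a_\tau$. By Cauchy–Schwarz,

$$(\chi_s^\top M''\chi_s)^2\le n\,\chi_s^\top\Pi\chi_s.$$

The matrix $\Pi$ is symmetric, its absolute row sums are at most 1, and its diagonal entries are at most $\delta$. Applying (ii) to its off-diagonal part gives $E_i\,\chi_s^\top\Pi\chi_s\le2\delta n$. So $M''$ contributes at most $\sqrt{2\delta}\,n$, which proves (10).

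*Step 3: planting one tuple at a time.* Put $\Psi=\langle W,\chi_s\rangle$. By hypothesis, $|E_i\Psi|\le\varepsilon$ for every $i$. By the formula for $Q_s$,

$$4(E_i\Psi-E_{i-1}\Psi)=E_{i-1}[(\chi_s(\tau^i)-\bar\chi_s)\Psi].$$

Let $M_i$ be the matrix whose row $\tau$ is the output $W$ obtained when $\tau^i$ is replaced by $\tau$, with the diagonal set to zero. It can be computed with $n$ runs of the circuit. Under $E_{i-1}$, the tuple $\tau^i$ is uniform and independent of $s$ and of the other tuples. Hence

$$E_{i-1}[\chi_s(\tau^i)\Psi]=E_{i-1}W(\tau^i)+\tfrac1nE_{i-1}\,\chi_s^\top M_i\chi_s.$$

Sum over $i$, and apply (i) to $W(\tau^i)$ and (10) to $M_i$. We obtain

$$\Big|\sum_iE_0W(\tau^i)\Big|\le8\varepsilon+N\big(n^{-1/2}+3\sqrt\delta+\delta\big)\le8\varepsilon+5/d.\qquad∎$$

### A.9 Proof of Theorem 3

Fix an integer $H\ge\max\{18A,4/\gamma\}$. Take $q$ from Lemma 3, with $H$ in the role of $A$, and put $r=q-1$. Let $b\to\infty$, and set

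$$T=b^H,\qquad d=b^8,\qquad\varepsilon=b^{-4},\qquad L=(H+1)\,r\,b\,d^2,\qquad\mu=\frac1{(H+1)r}.$$

For large $b$, we have $T\ge L^A$ and $T^{-\gamma}\le\varepsilon$. It is therefore enough to derive a contradiction from $\mathrm{err}(\mathcal F)\le\varepsilon$ for infinitely many $b$. Constants below may depend on $H$, $r$ and $\phi$, but not on $b$.

**The label sequence.** A label is a tuple

$$(j,a,i,\ell,\ell')\in\{0,\dots,H\}\times[r]\times[b]\times[d]\times[d].$$

The labels with given $(j,a)$ form a *block* $\mathcal B_{j,a}$. Within a block, the labels with given $(i,\ell)$ form a *cell* at *position* $i$.

The rounds are the leaves, from left to right, of a complete $b$-ary tree of depth $H$. The $i$-th child $vi$ of a node $v$ has position $i$, and the root has position 1. Each node $v$ receives an independent uniform *name* $\nu(v)\in[d]^r$. Let $v_j(t)$ be the ancestor of leaf $t$ at depth $j$. In round $t$, the *current cell* of block $\mathcal B_{j,a}$ is the cell $(i,\nu_a(v_j(t)))$, where $i$ is the position of $v_j(t)$.

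Let $\mathbf p_t$ be uniform on the union of the current cells. Each current cell has mass $\mu$, and $\|\mathbf p_t\|_2\le d^{-1/2}=\varepsilon$.

Let $\mathbf h_{j,a}$ and $\mathbf p_{j,a}$ be the vectors of cell masses in block $\mathcal B_{j,a}$, and let $h^*_{j,a}$ be the forecast mass of its current cell. Define

$$\Delta_j=\sum_a\|\mathbf h_{j,a}-\mathbf p_{j,a}\|_1,\qquad\eta_j=\mathbb E\,\Delta_j.$$

We will prove that $\eta_0=o(1)$ and $\eta_{j+1}\le O(\eta_j)+o(1)$. Since $H$ is constant, this gives $\eta_H=o(1)$. On the other hand, the name of leaf $t$ is independent of $\mathbf h_t$. So $\mathbb E\,h^*_{H,1}\le1/d$ and $\eta_H\ge\mu-1/d$, which is the contradiction we need.

**Step 1: three consequences of calibration.** In this step, the names are fixed arbitrarily.

First, if $\mathbf p_t(S)=\mu$ for all $t$, the weight $\mathrm{sign}(\mu-\mathbf h(S))$ gives $\mathbb E|\mathbf h(S)-\mu|\le\varepsilon$. This applies to every block. Since

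$$\|\mathbf h_{j,a}-\mathbf p_{j,a}\|_1\le2(\mu-h^*_{j,a})+3|\mathbf h(\mathcal B_{j,a})-\mu|,$$

we obtain

$$\mathbb E|\mathbf h(\mathcal B_{j,a})-\mu|\le\varepsilon,\qquad\mathbb E\|\mathbf h_{j,a}-\mathbf p_{j,a}\|_1\le2\,\mathbb E[\mu-h^*_{j,a}]+3\varepsilon.\tag{11}$$

It also applies to the current cells at depth 0, which never change. Hence $\eta_0=O(\varepsilon)$.

Second, for a polynomial $P$, write $\mathcal DP=\langle\nabla P(\mathbf h),\mathbf p-\mathbf h\rangle$. Binary calibration gives $|\mathbb E\,\mathcal D[\mathbf h(S)^k]|\le k\varepsilon$. For disjoint sets $S_1,\dots,S_k$, the polarization identity

$$k!\prod_a x_a=\sum_{I\subseteq[k]}(-1)^{k-|I|}\Big(\sum_{a\in I}x_a\Big)^k$$

then gives

$$\Big|\mathbb E\,\mathcal D\prod_{a=1}^k\mathbf h(S_a)\Big|\le2^k\varepsilon.\tag{12}$$

Third, let $S$ and $S'$ be disjoint. Put $x=(\mathbf h(S),\mathbf h(S'))$ and $\dot x=(\mathbf p(S),\mathbf p(S'))-x$. Apply Lemma 2 with $\Gamma=\omega(\mathbb 1_S,\mathbb 1_{S'})$ and $\omega=\varepsilon^{1/3}$. Taylor's theorem gives

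$$\langle\Phi(\omega x),\omega\dot x\rangle=\mathcal D\Big[\omega\langle\Phi(0),x\rangle+\tfrac{\omega^2}2\langle Jx,x\rangle\Big]+\tfrac{\omega^2\lambda}2(x_1\dot x_2-x_2\dot x_1)+O(\omega^3).$$

The left side has expectation $O(\varepsilon)$ by Lemma 2. So does the first term on the right, by (12) and the bound on $\mathcal D[\mathbf h(S)^k]$. Dividing by $\omega^2\lambda/2$ yields

$$|\mathbb E[\mathbf h(S)\mathbf p(S')-\mathbf h(S')\mathbf p(S)]|=O(\varepsilon^{1/3})=o(1/b).\tag{13}$$

**Step 2: the forecast rests on the children of the current node.** From now on, the names are random. Fix $j<H$ and $a\in[r]$. Put $\bar h_{a'}(\ell)=\sum_i h_{j,a'}(i,\ell)$. For a node $v$ at depth $j$, define

$$\kappa_v(\mathbf h)=\prod_{a'=1}^r\bar h_{a'}(\nu_{a'}(v)).$$

Let $C_v$ be the union of the cells $(i,\nu_a(vi))$, for $i\in[b]$, in block $\mathcal B_{j+1,a}$. Consider the polynomial

$$P(\mathbf h)=\sum_v\kappa_v(\mathbf h)\,\mathbf h(C_v).$$

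We claim that $\mathbb E\,\mathcal DP=o(1)$. For $i\in[b]$, define tuples and an array by

$$\tau^{v,i}=(\nu(v),\nu_a(vi))\in[d]^q,\qquad W_i(\ell_1,\dots,\ell_q)=\tfrac12\,\mathcal D\Big[h_{j+1,a}(i,\ell_q)\prod_{a'=1}^r\bar h_{a'}(\ell_{a'})\Big].$$

Then $\mathcal DP=2\sum_i\sum_vW_i(\tau^{v,i})$. For fixed $i$, the $b^j\le d^H$ tuples $\tau^{v,i}$ are independent and uniform.

Given any values of these tuples, we can sample $W_i$ in time $\mathrm{poly}(d)$. We draw the remaining name symbols, the labels and the round, and we run the forecaster. Working with $d$ bits of precision causes an exponentially small error, which we omit.

The $q$ factors in $W_i$ involve disjoint blocks, so $\|W_i\|_1\le\frac12\|\mathbf p-\mathbf h\|_1\le1$. For each $s$, the quantity $2\langle W_i,\chi_s\rangle$ is a signed sum of $2^q$ terms of the form in (12). Hence $|E\langle W_i,\chi_s\rangle|\le4^q\varepsilon$ for every input.

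Apply Lemma 3, with the worst $i$ hardwired for each $d$. It gives $|\mathbb E\,\mathcal DP|\le b\cdot O(\varepsilon+1/d)=o(1)$, as claimed.

Now suppose that the names at depth $j$ are distinct, and let $v^*=v_j(t)$. Then $\kappa_v(\mathbf p)=\mu^r\mathbb 1\{v=v^*\}$. The $\kappa_v$ are distinct entries of a tensor product of vectors of $\ell_1$ norm at most 1. Therefore

$$\sum_v|\kappa_v(\mathbf h)-\kappa_v(\mathbf p)|\le\Delta_j,\qquad\sum_v|\mathcal D\kappa_v|\le\Delta_j.$$

By the product rule,

$$\mathcal DP=\sum_v\kappa_v(\mathbf h)\,(\mathbf p-\mathbf h)(C_v)+\sum_v\mathbf h(C_v)\,\mathcal D\kappa_v.$$

Since $\mathbf p(C_{v^*})=\mu$, it follows that $|\mathcal DP-\mu^r(\mu-\mathbf h(C_{v^*}))|\le2\Delta_j$.

Two names coincide with probability at most $T^2d^{-r}$, and we always have $|\mathcal DP|\le2T$. Because $r\ge2H+1$, this event contributes $o(1)$. We conclude that

$$\mathbb E[\mu-\mathbf h(C_{v^*})]\le2\mu^{-r}\eta_j+o(1).\tag{14}$$

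**Step 3: the forecast rests on the current child.** Let $i^*$ be the position of $v_{j+1}(t)$. Let $h^<$ and $h^>$ be the forecast masses of block $\mathcal B_{j+1,a}$ at positions below and above $i^*$.

Apply (13) within this block, with $S$ the labels at positions below $i$ and $S'$ the labels at position $i$. Summed over $i\in[b]$, the expressions inside the expectation add up to $\mu(h^<-h^>)$. So

$$\mathbb E\,h^<\le\mathbb E\,h^>+o(1).$$

The names of the later children of $v^*$ are independent of $\mathbf h_t$. The part of $h^>$ inside $C_{v^*}$ therefore has expectation at most $1/d$. The rest is at most $\mathbf h(\mathcal B_{j+1,a})-\mathbf h(C_{v^*})$. By (11) and (14),

$$\mathbb E\,h^>\le2\mu^{-r}\eta_j+o(1).$$

Finally, $h^*_{j+1,a}\ge\mathbf h(C_{v^*})-h^<-h^>$. Combining this with (14) and the last two displays gives

$$\mathbb E[\mu-h^*_{j+1,a}]\le6\mu^{-r}\eta_j+o(1).$$

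Summing over $a$ and using (11), we obtain $\eta_{j+1}\le12r\mu^{-r}\eta_j+o(1)$. This completes the induction and gives the contradiction.

For the last sentence of the theorem, an error bound $L^{A'}T^{-\gamma}$ is at most $T^{-\gamma/2}$ whenever $T\ge L^{2A'/\gamma}$. The first part rules this out. ∎
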